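\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\hit}{\operatorname{hit}}
\newcommand{\E}{\mathbb E}

\title{Tight Revenue and Welfare Bounds for Envy-Free Pricing in Large Markets
with Log-Concave Inverse Demand and a Common Peak}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well envy-free revenue can be approximated in the large-market model of Anshelevich, Kar and Sekar. In this model buyers are infinitesimal and unit-demand, production costs are convex, and the inverse demand curves are log-concave with a common peak. Those authors obtained a factor of $1.877$ for revenue and, from another solution, factors $(e,2)$ for revenue and welfare together.

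We show that one convex program gives a factor of $e^{1/e}\approx1.445$, and that every smaller constant is NP-hard to achieve, even without production costs. The optimal revenue factor can be attained together with a welfare factor of $1.737$. More generally, for each fixed welfare guarantee below one, we find the best revenue guarantee that an efficient algorithm can combine with it, assuming $\mathrm P\ne\mathrm{NP}$. Keeping the common peak, we also obtain tight revenue factors for other classes of inverse demand, including $4/3$ for concave curves and $2$ for curves with a convex reciprocal.
\end{abstract}

\section{Introduction}
How much revenue must a seller give up because its prices have to be computed efficiently? Consider a seller who posts one price per item, after which each buyer takes the cheapest item acceptable to her, provided it is worth its price. The outcome is envy-free. The seller's difficulty is that a discount meant for one group of buyers is open to every other group that accepts the same item.

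In general only logarithmic approximations are known for this problem~\cite{GHK}. Anshelevich, Kar and Sekar~\cite{AKS} identified a natural family of large markets in which a constant factor is possible, although the sets of acceptable items remain arbitrary. They proved a factor of $4\sqrt e-2-e\approx1.877$ and showed that exact optimization is NP-hard. This left room for anything from an approximation scheme to a threshold at $1.877$. We close the gap.

\subsubsection*{The Model}
We work in the model of~\cite{AKS}. There are finitely many buyer types, each a continuum of buyers. A buyer of type $i$ wants one item from a set $S_i$ and values these items equally. Values within the type are described by an inverse demand curve $\lambda_i$. The curves are log-concave and have the same peak $\lambda_i(0)$. Each item has a convex production cost, and possibly a supply limit. Revenue is measured net of cost.

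\subsection{Our Results}
Our main result is that \emph{the approximation threshold for revenue in this model is $e^{1/e}\approx1.445$}. One convex program yields an envy-free solution with this factor, even against a seller who may charge each type its own price (Theorem~\ref{thm:main}). Every smaller constant is NP-hard to achieve, even with zero costs, unlimited supply, and smooth curves that have identical supports (Theorem~\ref{thm:hard}).

We also settle the trade-off with welfare. For each fixed $\omega\in[0,1)$ we give an explicit number $\rho(\omega)$ such that a fraction $\rho(\omega)$ of the optimal revenue can be obtained together with a fraction $\omega$ of the optimal welfare, while any larger constant in its place is NP-hard (Theorems~\ref{thm:both} and~\ref{thm:hard}). As the table of approximation factors shows, a single solution improves on both earlier guarantees.
\begin{center}
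\begin{tabular}{lcc}
 & Revenue & Welfare\\\hline
\cite{AKS}, revenue algorithm & $1.877$ & --\\
\cite{AKS}, bicriteria algorithm & $e$ & $2$\\
This paper, $\omega\approx0.576$ & $e^{1/e}\approx1.445$ & $1.737$\\
This paper, $\omega=2/3$ & $1.5$ & $1.5$
\end{tabular}
\end{center}
Finally, we replace log-concavity by $\gamma$-concavity and find the revenue threshold for every $\gamma\in[-1,1]$, still assuming a common peak (Theorem~\ref{thm:gamma}).

As in~\cite{AKS}, the algorithms are stated in terms of exact solutions of convex programs. Section~\ref{sec:impl} shows that, for efficiently computable curves and costs, rational prices losing only an additive $\varepsilon$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$.

Two ideas underlie these results.
\begin{enumerate}
\item We bound the optimal revenue and welfare using the marginal costs of \emph{our own} solution. This removes the need to locate the optimal prices, and it reduces every market to a mixture of two curves, one flat and one exponential.
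\item We construct markets in which these two kinds of buyers can be charged different prices, but where it is NP-hard to do noticeably better than charging everyone the same price.
\end{enumerate}

\subsection{Related Work}
The closest work is~\cite{AKS}, whose factor of $1.877$ was, to our knowledge, the best known for this model. The family of prices that we use is theirs: equation~\eqref{eq:markup} below is the stopping rule of their ascending-price procedure with parameter $k=1/\theta$. They take the better of $k=e$ and $k=\sqrt e$. Our contributions are the choice of the parameter, its tight analysis, and the matching hardness. A later paper by the same authors~\cite{AKS2} treats multi-minded buyers and $\alpha$-strongly regular curves under doubly convex costs. For unit demand it gives a revenue factor of $\Theta(1/(1-\alpha))$, measured against the optimal welfare. Theorem~\ref{thm:gamma} shows that against the optimal revenue no such blow-up occurs.

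Prices that interpolate between marginal cost and the highest value have also been studied for a single good with constant marginal cost. Cohen, Perakis and Pindyck~\cite{CPP} analyze the midpoint for several families of demand curves. Bergemann, Castro and Weintraub~\cite{BCW} show that it earns half the profit of third-degree price discrimination when profits are concave in price on a common bounded support. We use the same benchmark. Cui et al.~\cite{CHLT} give tight bounds on uniform pricing for a min-buying customer with independent regular item values, which is a different model.

Hardness results for unit-demand pricing in finite markets~\cite{GHK,BK,CCKK} use buyers with different maximum values, so they do not apply under a common peak. Our reduction passes through a gap problem akin to Red-Blue Set Cover~\cite{CDKM}. It uses the standard decoding of Label Cover from short lists (see, e.g.,~\cite{ABSS}) and a product construction to widen the gap.

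\section{Model and Preliminaries}\label{sec:model}
Let $S$ be the set of items and $B$ the set of buyer types. Type $i$ has a nonempty set $S_i\subseteq S$ and a population $T_i\in(0,\infty)$. When its buyers are listed in decreasing order of value, the buyer at position $x\in[0,T_i]$ has value $\lambda_i(x)$. We scale the common peak to one and assume the following.
\begin{enumerate}
\item Each $\lambda_i:[0,T_i]\to[0,1]$ is continuous and non-increasing, and $\lambda_i(0)=1$.
\item Each $\lambda_i$ is log-concave. This is called the monotone hazard rate (MHR) condition in~\cite{AKS}. It concerns the inverse demand curve, and differs from the usual hazard rate condition on a distribution of values.
\item Item $t$ has supply $Y_t$ and a convex, non-decreasing, continuously differentiable cost $C_t$ on $[0,Y_t]$, with $C_t(0)=0$. Unlimited supply is modeled by $Y_t=\sum_iT_i$.
\end{enumerate}

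\noindent\textbf{Allocations and Envy-Freeness.}
An allocation $y$ gives an amount $y_t(i)\ge0$ of item $t\in S_i$ to type $i$. It is feasible if $x_i=\sum_ty_t(i)\le T_i$ and $y_t=\sum_iy_t(i)\le Y_t$ for all $i,t$. We write $C(y)=\sum_tC_t(y_t)$. Given prices $p\ge0$, let $\bar p_i=\min_{t\in S_i}p_t$. A solution $(p,y)$ with $y$ feasible is \emph{envy-free} if each type $i$ receives only items of price $\bar p_i$, and $x_i$ is a best response, meaning that it maximizes $\int_0^x(\lambda_i-\bar p_i)$ over $x\in[0,T_i]$. For $0<x_i<T_i$ this says that $\lambda_i(x_i)=\bar p_i$.

\medskip\noindent\textbf{Objectives and Benchmarks.}
The revenue and welfare of an envy-free solution are
\[
\pi=\sum_i\bar p_ix_i-C(y),\qquad W=W(y)=\sum_i\int_0^{x_i}\lambda_i-C(y).
\]
Let $\pi^{opt}$ be the optimal envy-free revenue and $W^*$ the optimal welfare. A seller who can quote a separate price to each type earns
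\[
\Pi=\max_{y\text{ feasible}}\ \sum_ix_i\lambda_i(x_i)-C(y).
\]
In an envy-free solution, $x_i>0$ implies $\bar p_i\le\lambda_i(x_i)$. Hence $\pi^{opt}\le\Pi$. Throughout, we write
\[
\theta_0=e^{-1/e}\approx0.6922 .
\]

\section{Pricing in Markets with a Common Peak}\label{sec:alg}
Fix $\theta\in(0,1)$. An envy-free solution $(p,y)$ is a \emph{$\theta$-markup solution} if there are numbers $c_t\in[0,1]$ such that, for every item $t$,
\begin{equation}\label{eq:markup}
p_t=c_t+\theta(1-c_t),\qquad y_t\text{ maximizes }c_tz-C_t(z)\text{ over }z\in[0,Y_t].
\end{equation}
One should read $c_t$ as the marginal cost of $t$, including a scarcity rent when supply runs out. Such solutions arise by maximizing the concave function
\[
F_\theta(y)=\sum_i\int_0^{x_i}(\lambda_i-\theta)-(1-\theta)C(y).
\]

\begin{proposition}\label{prop:exist}
Every maximizer of $F_\theta$ over the feasible allocations is the allocation of a $\theta$-markup solution. The prices are obtained from the Lagrange multipliers.
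\end{proposition}
The proof is in Appendix~\ref{app:alg}.

\subsection*{Properties of Markup Solutions}
Fix a $\theta$-markup solution and put
\[
r_i=\min_{t\in S_i}c_t,\qquad G=\sum_t\bigl(c_ty_t-C_t(y_t)\bigr)\ge0 .
\]
Since $p_t$ is a strictly increasing function of $c_t$, we have $\bar p_i=r_i+\theta(1-r_i)$, and type $i$ receives only items with $c_t=r_i$. So by~\eqref{eq:markup}, every feasible $y'$ satisfies
\begin{equation}\label{eq:cost}
C(y')\ \ge\ \sum_tc_ty'_t-G\ \ge\ \sum_ir_ix'_i-G,\qquad\text{with equality when }y'=y.
\end{equation}
This lets us study the types one at a time. For $r_i<1$ define the normalized curve
\[
f_i(z)=\frac{\max\{\lambda_i(z)-r_i,\,0\}}{1-r_i}.
\]
Then $f_i(0)=1$, and the best-response condition gives
\begin{equation}\label{eq:br}
x_i>0,\qquad\text{and}\qquad f_i(x_i)=\theta\ \text{ or }\ x_i=T_i .
\end{equation}

\begin{lemma}\label{lem:split}
With all sums taken over the types with $r_i<1$,
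\begin{align*}
\pi&=G+\theta\sum_i(1-r_i)x_i, & \Pi&\le G+\sum_i(1-r_i)\max_z zf_i(z),\\
W&=G+\sum_i(1-r_i)\int_0^{x_i}f_i, & W^*-W&\le\sum_i(1-r_i)\int_{x_i}^{T_i}f_i .
\end{align*}
\end{lemma}
\begin{proof}
The equality in~\eqref{eq:cost} gives $\pi=G+\sum_{i\in B}(\bar p_i-r_i)x_i$ and $W=G+\sum_{i\in B}\int_0^{x_i}(\lambda_i-r_i)$. The inequality gives $\Pi\le G+\sum_{i\in B}\max_zz(\lambda_i(z)-r_i)$ and $W^*\le G+\sum_{i\in B}\int_0^{T_i}\max\{\lambda_i-r_i,0\}$. A type with $r_i=1$ has $\bar p_i=1$ and $\lambda_i=1$ on $[0,x_i]$, so it contributes zero to all four sums. For the other types, substitute the definition of $f_i$.
\end{proof}

So far we have not used log-concavity. It enters in the next lemma, which is the key to both guarantees. Imagine a costless market with a mass $\alpha$ of buyers of value one and a second group with curve $e^{-x/\beta}$. At the single price $\theta$, this market satisfies the four bounds below with equality. The lemma says that every markup solution does at least as well as some market of this kind.

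\begin{lemma}\label{lem:key}
For every $\theta$-markup solution there are $\alpha,\beta\ge0$ such that
\[
\pi\ge\theta\Bigl(\alpha+\beta\ln\frac1\theta\Bigr),\qquad
\Pi\le\alpha+\frac\beta e,\qquad
W\ge\alpha+(1-\theta)\beta,\qquad
W^*-W\le\theta\beta .
\]
\end{lemma}
\begin{proof}
Let $s=\ln(1/\theta)$. Fix a type $i$ with $r_i<1$, and write $f,x,T$ for $f_i,x_i,T_i$. We find $\alpha_i,\beta_i\ge0$ such that
\begin{equation}\label{eq:four}
x\ge\alpha_i+\beta_is,\qquad \max_z zf(z)\le\alpha_i+\frac{\beta_i}e,\qquad
\int_0^xf\ge\alpha_i+(1-\theta)\beta_i,\qquad \int_x^Tf\le\theta\beta_i .
\end{equation}
By Lemma~\ref{lem:shift} in the Appendix, $g=-\ln f$ is convex (with value $+\infty$ where $f=0$), and $g(0)=0$. Let $z$ maximize $zf(z)$. By~\eqref{eq:br} there are three cases.

\emph{Case 1: $x=T$.} Take $\alpha_i=zf(z)$ and $\beta_i=0$. Then~\eqref{eq:four} follows from $zf(z)\le\int_0^Tf\le T$.

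\emph{Case 2: $g(x)=s$ and $z\ge x$.} Take $\alpha_i=0$ and $\beta_i=x/s$. By convexity, $f(v)\ge e^{-v/\beta_i}$ for $v\le x$ and $f(v)\le e^{-v/\beta_i}$ for $v\ge x$. Integrating gives the last two bounds. Moreover $zf(z)\le ze^{-z/\beta_i}\le\beta_i/e$.

\emph{Case 3: $g(x)=s$ and $z<x$.} Let $b=g(z)$, so that $b\le sz/x<s$. Put
\[
\beta_i=\frac{x-z}{s-b},\qquad z_0=\frac{sz-bx}{s-b}\ge0,\qquad \alpha_i=z_0e^{-b}.
\]
Then $x=z_0+\beta_is$ and $z=z_0+\beta_ib$. The first bound holds because $z_0\ge\alpha_i$. The second holds because $zf(z)=\alpha_i+\beta_ibe^{-b}$. The line through $(z,b)$ and $(x,s)$ has slope $1/\beta_i$. It lies above $g$ on $[z,x]$ and below $g$ on $[x,T]$, so
\[
\int_z^xf\ge\beta_i(e^{-b}-\theta),\qquad\int_x^Tf\le\theta\beta_i .
\]
Finally, $g(uz)\le ub$ for $u\in[0,1]$, which gives
\[
\int_0^zf\ \ge\ (z_0+\beta_ib)\int_0^1e^{-ub}\,du\ \ge\ \alpha_i+\beta_i(1-e^{-b}).
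\]
Adding the integrals over $[0,z]$ and $[z,x]$ completes~\eqref{eq:four}.

Now set $\alpha=G+\sum_i(1-r_i)\alpha_i$ and $\beta=\sum_i(1-r_i)\beta_i$. The claim follows from~\eqref{eq:four} and Lemma~\ref{lem:split}, using $G\ge\theta G$ in the bound on $\pi$.
\end{proof}

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, every $\theta_0$-markup solution satisfies
\[
\pi\ \ge\ e^{-1/e}\,\Pi\ \ge\ e^{-1/e}\,\pi^{opt}.
\]
Thus maximizing $F_{\theta_0}$ gives an envy-free $e^{1/e}$-approximation to the optimal revenue.
\end{theorem}
\begin{proof}
Since $\ln(1/\theta_0)=1/e$, Lemma~\ref{lem:key} gives $\pi\ge\theta_0(\alpha+\beta/e)\ge\theta_0\Pi$. The solution is supplied by Proposition~\ref{prop:exist}.
\end{proof}

With zero costs and unlimited supply one may take $c_t=0$. The algorithm then simply posts the price $\theta_0$ on every item.

\subsection{Revenue and Social Welfare Together}
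Fix a welfare target $\omega\in[0,1)$ and let $\delta=1-\omega$. The following algorithm lowers the markup only as far as the target requires.

\medskip\noindent\textbf{Algorithm 1 (Markup Pricing with Welfare Target $\omega$).}
\begin{enumerate}
\item Compute $W^*$.
\item Maximize $F_{\theta_0}(y)$ over feasible $y$ subject to $W(y)\ge\omega W^*$. Let $\mu\ge0$ be the multiplier of this constraint.
\item Set $\theta=\theta_0/(1+\mu)$, and return $y$ with its $\theta$-markup prices.
\end{enumerate}
To state its guarantee, define for $a,q\ge0$
\[
R_a(q)=\frac{q\,(a+\ln(1/q))}{a+1/e},\qquad
\rho(\omega)=\min\Bigl(\{\theta_0\}\cup\{R_{q/\delta-1}(q):\delta\le q\le\theta_0\}\Bigr),
\]
where $R_a(0)=0$. The function $R_a$ is strictly concave, is maximized at $e^{a-1}$, and satisfies $R_a(\theta_0)=\theta_0$. For fixed $q\le\theta_0$ it is non-increasing in $a$, because $\ln(1/q)\ge1/e$.

\begin{theorem}\label{thm:both}
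Under the assumptions of Section~\ref{sec:model}, Algorithm~1 returns an envy-free solution with $W\ge\omega W^*$ and $\pi\ge\rho(\omega)\Pi$.
\end{theorem}
\begin{proof}
If $W^*>0$, a welfare maximizer satisfies the constraint strictly. By Slater's condition there is $\mu\ge0$ such that $y$ maximizes $F_{\theta_0}+\mu W$ over all feasible allocations and $\mu(W-\omega W^*)=0$. If $W^*=0$, the same holds with $\mu=0$, since $F_{\theta_0}\le(1-\theta_0)W\le0$ and the empty allocation satisfies the constraint. Now $F_{\theta_0}+\mu W=(1+\mu)F_\theta$, so Proposition~\ref{prop:exist} provides the prices in Step~3.

If $\mu=0$, Theorem~\ref{thm:main} applies. Otherwise $\theta<\theta_0$, $W=\omega W^*$ and $W^*>0$. Take $\alpha,\beta$ from Lemma~\ref{lem:key}. Then $\beta>0$, because $W^*-W>0$, and
\[
\delta\bigl(\alpha+(1-\theta)\beta\bigr)\le\delta W=(1-\delta)(W^*-W)\le(1-\delta)\theta\beta .
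\]
This rearranges to $\alpha/\beta\le\theta/\delta-1$. In particular $\theta\ge\delta$, and
\[
\pi\ \ge\ R_{\alpha/\beta}(\theta)\,\Pi\ \ge\ R_{\theta/\delta-1}(\theta)\,\Pi\ \ge\ \rho(\omega)\,\Pi.\qedhere
\]
\end{proof}

The pairs of factors $(e^{1/e},1.737)$ and $(1.5,1.5)$ follow from the next calculation, which is carried out in Appendix~\ref{app:alg}.

\begin{proposition}\label{prop:values}
Let $\omega_0=1-\theta_0/(2-1/e)\approx0.5759$. Then $\rho(\omega)=\theta_0$ if and only if $\omega\le\omega_0$. Also $\rho(2/3)>2/3$.
\end{proposition}

\section{Matching Complexity Results}\label{sec:hard}
We now show that none of these revenue guarantees can be improved.

\begin{theorem}\label{thm:hard}
Fix $\omega\in[0,1)$ and $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds prices supporting an envy-free solution with $W\ge\omega W^*$ and $\pi\ge(\rho(\omega)+\varepsilon)\pi^{opt}$. This holds even with zero costs, unlimited supply, and smooth, strictly decreasing, log-concave curves that all have the same range. In particular, taking $\omega=0$, revenue is NP-hard to approximate within any constant smaller than $e^{1/e}$.
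\end{theorem}

For a family $\mathcal F$ of subsets of $S$, with repetitions allowed, let $\hit_{\mathcal F}(A)$ be the fraction of its members that intersect $A$. The combinatorial part of the reduction is the following lemma, proved in Appendix~\ref{app:hard}.

\begin{lemma}\label{lem:sets}
Fix $\eta=1/j$ for an integer $j\ge2$. Given two families $\cL,\cH$ of nonempty subsets of $S$, it is NP-hard to distinguish the following cases.
\begin{description}
\item[Yes:] Some $A\subseteq S$ has $\hit_\cL(A)=1$ and $\hit_\cH(A)\le\eta$.
\item[No:] Every $A\subseteq S$ has $\hit_\cH(A)\ge\hit_\cL(A)-\eta$.
\end{description}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Constants.} Write $\rho=\rho(\omega)$ and
\[
M(a,\eta)=\max\{R_a(q):0\le q\le\delta(a+1)+\eta\}.
\]
We claim that $M(a,0)\le\rho$ for some $a\ge0$. If $\rho=\theta_0$, take $a=1-1/e$, so that $R_a$ is maximized at $\theta_0$. Otherwise $\rho=R_a(q^*)$ for some $q^*\in[\delta,\theta_0)$ and $a=q^*/\delta-1$. Since $R_a(q^*)<R_a(\theta_0)$, concavity makes $R_a$ increasing on $[0,q^*]$. As $\delta(a+1)=q^*$, the claim follows. The function $M$ is continuous, so we can fix a rational $a>0$ and $\eta=1/j\le1/2$ with
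\begin{equation}\label{eq:gap}
M(a,\eta)+\eta<(\rho+\varepsilon)(1-\eta)^3 .
\end{equation}
Choose an integer $T\ge1$ with $e^{-T}\le\eta$, and then an integer $d\ge1$ such that $q_H=\exp(-T(1-\eta)^d)$ is at least $1-\eta$.

\emph{The market.} Take an instance of Lemma~\ref{lem:sets}. The items are the elements of $S$, with zero cost and unlimited supply. Each member of $\cL$ or $\cH$ is the acceptable set of one type, whose curve is respectively
\[
\exp(-|\cL|x)\ \text{ on }[0,T/|\cL|],\qquad\text{or}\qquad
\exp\bigl(-T(|\cH|x/a)^d\bigr)\ \text{ on }[0,a/|\cH|].
\]
These curves are smooth, strictly decreasing and log-concave, with range $[e^{-T},1]$. Welfare is maximized by serving everyone, and $W^*\le a+1$.

\emph{Yes case.} Price the items of $A$ at $1/e$ and the others at $q_H>1/e$. The $\cL$-types pay $1/e$ in total. At least a $1-\eta$ fraction of the $\cH$-types face the price $q_H$, and a $1-\eta$ fraction of each such type buys. Hence $\pi^{opt}\ge(1-\eta)^3(a+1/e)$.

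\emph{No case.} Consider any prices. Capping them at one changes no purchase, so assume they lie in $[0,1]$. Let $P_L$ and $P_H$ be the lowest prices in uniformly random members of $\cL$ and $\cH$, and let $\bar q=\E P_L$. Applying the No condition to $A=\{t:p_t\le q\}$ gives $\Pr[P_H>q]\le\Pr[P_L>q]+\eta$. Integrating over $q\in[0,1]$ gives $\E P_H\le\bar q+\eta$. By concavity of $q\ln(1/q)$,
\[
\pi\ \le\ a\,\E P_H+\E\bigl[P_L\ln(1/P_L)\bigr]\ \le\ a(\bar q+\eta)+\bar q\ln(1/\bar q)
\ \le\ (a+1/e)\bigl(R_a(\bar q)+\eta\bigr).
\]
The unserved buyers of the $\cL$-types have total value $\E\max\{P_L-e^{-T},0\}\ge\bar q-\eta$. So $W\ge\omega W^*$ forces $\bar q\le\delta(a+1)+\eta$, and therefore $\pi\le(a+1/e)(M(a,\eta)+\eta)$.

An algorithm as in the theorem earns at most this amount in the No case, and at least $(a+1/e)(\rho+\varepsilon)(1-\eta)^3$ in the Yes case. By~\eqref{eq:gap} the two values are separated by a constant. The revenue is determined by the prices and can be evaluated to that accuracy in polynomial time, so the algorithm distinguishes the two cases.
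\end{proof}

\section{Efficient Implementation}\label{sec:impl}
Envy-freeness depends on exact ties between prices, so numerical error needs some care. Let $D_i(q)=\max\{x:\lambda_i(x)\ge q\}$ for $q\in[0,1]$. Call a market of input size $n$ \emph{efficiently computable} if the $T_i$ and $Y_t$ are rational and, for a fixed polynomial $P$, each of the functions $\lambda_i,D_i,C_t$ has two properties: it can be evaluated to error $2^{-b}$ in time polynomial in $n$, $b$ and the length of its argument, and it changes by at most $2^{-b}$ when its argument changes by at most $2^{-P(n,b)}$. The markets of Section~\ref{sec:hard} are of this kind.

\begin{proposition}\label{prop:impl}
For an efficiently computable market, rational $\omega\in[0,1)$ and rational $\varepsilon>0$, one can find, in time polynomial in the input size and $\log(1/\varepsilon)$, rational prices that support an exactly envy-free solution with $\pi\ge\rho(\omega)\Pi-\varepsilon$ and $W\ge\omega W^*-\varepsilon$.
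\end{proposition}
\begin{proof}
Let $\xi=\varepsilon/(3|B|)$. We first make every curve end at zero, by replacing it with
\[
\hat\lambda_i(x)=\min\bigl\{\lambda_i(\max\{x-\xi,0\}),\ (T_i+\xi-x)/\xi\bigr\},\qquad 0\le x\le T_i+\xi .
\]
This curve is log-concave with peak one, and its demand function satisfies $D_i\le\hat D_i\le D_i+\xi$. On $[0,T_i]$ we have $\hat\lambda_i\ge\lambda_i$ and $\int_0^x\hat\lambda_i\le\int_0^x\lambda_i+\xi$. In particular, neither benchmark decreases. Fix an exact output $(p,y)$ of Algorithm~1 for the modified market. It satisfies $\hat\lambda_i(x_i)=\bar p_i$ for all $i$.

\emph{Estimating the prices.} The ellipsoid method~\cite{GLS} finds, in time polynomial in the input size and $\log(1/\tau)$, a feasible allocation $\tilde y$ that meets the optimal value and the welfare constraint of Step~2 up to an additive $\tau$. The identity $(1+\mu)F_\theta=F_{\theta_0}+\mu W$ and complementary slackness give $F_\theta(\tilde y)\ge F_\theta(y)-\tau$. By~\eqref{eq:cost},
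\[
\tau\ \ge\ F_\theta(y)-F_\theta(\tilde y)\ \ge\ \sum_i\int_{\tilde x_i}^{x_i}(\hat\lambda_i-\bar p_i),
\]
and every term is nonnegative. If $|\hat\lambda_i(\tilde x_i)-\bar p_i|>2^{-b}$, the integrand exceeds $2^{-b-1}$ in absolute value on a subinterval of length $2^{-\mathrm{poly}(n,b,\log(1/\varepsilon))}$. A choice of $\tau$ with polynomially many bits excludes this. So we can estimate each $\bar p_i$ to any polynomial number of bits.

\emph{Rounding.} Choose $\zeta>0$, with polynomially many bits, such that a price change of $\zeta$ changes each $D_i$ by at most $\xi$. Enclose each $\bar p_i$ in an interval of length $\zeta/(2|B|)$, and pick a rational shift of the grid $\zeta\mathbb Z$ that avoids all these intervals. Let $q_i$ be $\bar p_i$ rounded up to this grid and capped at one. We know each $q_i$ exactly. Post the prices $p'_t=\max\{q_i:t\in S_i\}$, with $p'_t=1$ if no type accepts $t$.

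Every item in $S_i$ now costs at least $q_i$. If $y_t(i)>0$, then $\bar p_i=p_t\ge\bar p_k$ for every type $k$ that accepts $t$, so $p'_t=q_i$. Scale the allocation of each type down to $x'_i=\min\{x_i,D_i(q_i)\}$. This is a best response to $q_i$ in the original market. Indeed, if $q_i=1$, any amount up to $D_i(1)$ is a best response. If $q_i<1$, then $x_i=\hat D_i(\bar p_i)\ge D_i(q_i)$, since $\hat\lambda_i$ is strictly decreasing wherever its value lies in $(0,1)$. So the new solution is envy-free. Costs do not rise and $x_i-x'_i\le2\xi$, so revenue and welfare each fall by at most $3\xi|B|=\varepsilon$.
\end{proof}

\section{Relaxing the Log-Concavity Assumption}
For $\gamma\in[-1,1]$ let $h(q)=(1-q^\gamma)/\gamma$, with $h(q)=\ln(1/q)$ when $\gamma=0$. A curve $\lambda$ is \emph{$\gamma$-concave} if $h\circ\lambda$ is convex on the interval where $\lambda>0$. The values $\gamma=1,0,-1$ give concave curves, log-concave curves, and curves with a convex reciprocal. For smooth curves with $\lambda'<0$ the condition reads $(\lambda/|\lambda'|)'\le-\gamma$. For $\gamma\le0$ this is the strong regularity of~\cite{AKS2} with parameter $-\gamma$. Define
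\[
m=\sup_{0<q\le1}qh(q)=(1+\gamma)^{-1-1/\gamma},\qquad \theta_\gamma=h^{-1}(m)=(1-\gamma m)^{1/\gamma},
\]
with limits taken at $\gamma=0$ and $\gamma=-1$. For $\gamma=1,0,-\frac12,-1$, the factor $1/\theta_\gamma$ equals $\frac43$, $e^{1/e}$, $\frac{25}{16}$ and $2$, respectively.

\begin{theorem}\label{thm:gamma}
Fix $\gamma\in[-1,1]$, and replace log-concavity by $\gamma$-concavity in Section~\ref{sec:model}, keeping the other assumptions. Maximizing $F_{\theta_\gamma}$ gives an envy-free solution with $\pi\ge\theta_\gamma\Pi$. It is NP-hard to approximate $\pi^{opt}$ within any constant smaller than $1/\theta_\gamma$.
\end{theorem}
\begin{proof}
Write $\theta=\theta_\gamma$. Proposition~\ref{prop:exist} and Lemma~\ref{lem:split} still hold, so for the first claim it suffices to show that $zf_i(z)\le x_i$ for all $z$. This is clear if $z\le x_i$ or $f_i(z)=0$. Otherwise $f_i(x_i)=\theta$ by~\eqref{eq:br}. By Lemma~\ref{lem:shift}, $h\circ f_i$ is convex, and it vanishes at zero. Hence $h(f_i(z))/z\ge h(\theta)/x_i=m/x_i$, which gives
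\[
zf_i(z)\le x_i\,\frac{f_i(z)\,h(f_i(z))}{m}\le x_i .
\]

For hardness, let $a=\theta^\gamma-m=1-(1+\gamma)m>0$. The function $aq+qh(q)$, extended continuously to zero, is concave. Its derivative $a+h(q)-q^\gamma$ vanishes at $\theta$, so its maximum is $\theta(a+m)$. Choose a rational $T>0$ such that $q_L=h^{-1}(T)>0$ satisfies $q_LT\ge m-\eta$. Then choose $d$ such that $q_H=h^{-1}(T(1-\eta)^d)\ge1-\eta$. Build the market of Theorem~\ref{thm:hard} with $h^{-1}(v)$ in place of $\exp(-v)$. Its curves are $\gamma$-concave.

In the Yes case, the price $q_L$ on $A$ and $q_H>q_L$ elsewhere earn at least $m-\eta+a(1-\eta)^3$. In the No case, as before,
\[
\pi\le a\,\E P_H+\E[P_Lh(P_L)]\le a(\bar q+\eta)+\bar qh(\bar q)\le\theta(a+m)+a\eta .
\]
The ratio of these bounds tends to $1/\theta$ as $\eta\to0$. Replacing $a$ by a nearby rational changes both bounds arbitrarily little.
\end{proof}

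The proof of Proposition~\ref{prop:impl}, with the welfare constraint dropped, also applies here. Linear curves are $\gamma$-concave, and so is the minimum of two $\gamma$-concave curves, so $\hat\lambda_i$ stays in the class.

\section{Conclusion}
In large unit-demand markets with log-concave inverse demand and a common peak, the markup prices of~\cite{AKS} give the best worst-case guarantees available to efficient algorithms, unless $\mathrm P=\mathrm{NP}$, once the markup is chosen correctly. This is true for revenue alone, where the factor is $e^{1/e}$, and along the trade-off with welfare. Convex costs and supply limits do not change these thresholds. Our hard instances use large sets of acceptable items, and it would be interesting to know the thresholds when these sets are small.

\appendix
\section{Proofs from Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
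Introduce production variables $z_t\in[0,Y_t]$. Charge $C_t(z_t)$ in place of $C_t(y_t)$, and replace the supply constraints by $y_t\le z_t$. As costs are non-decreasing, the given maximizer remains optimal with $z_t=y_t$. The objective is concave and differentiable and the constraints are linear, so the KKT conditions hold. Write the multiplier of $y_t\le z_t$ as $(1-\theta)c_t\ge0$, and set $p_t=\theta+(1-\theta)c_t$. Our point then maximizes
\[
\sum_i\Bigl(\int_0^{x_i}\lambda_i-\sum_{t\in S_i}p_ty_t(i)\Bigr)+(1-\theta)\sum_t\bigl(c_tz_t-C_t(z_t)\bigr)
\]
subject only to $y_t(i)\ge0$, $x_i\le T_i$ and $z_t\in[0,Y_t]$. This problem separates over types and items. Optimality for the types is envy-freeness, and optimality for the items is~\eqref{eq:markup}.

It remains to ensure $c_t\le1$. If $c_t>1$ then $p_t>1$, so $y_t=0$. Reset $c_t=p_t=1$. Zero production remains optimal at the lower value of $c_t$. No buyer gains by purchasing at price one, so the solution remains envy-free.
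\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:values}]
Let $\delta_0=1-\omega_0\approx0.4241$, which exceeds $1/e$. Suppose $\delta\ge\delta_0$, and let $q\in[\delta,\theta_0]$ and $a=q/\delta-1$. The derivative $R_a'(q)$ has the sign of $q/\delta-2-\ln q$. This expression is convex in $q$. It equals $-1-\ln\delta\le0$ at $q=\delta$, and $\theta_0/\delta-2+1/e\le0$ at $q=\theta_0$. So $R_a'(q)\le0$, and concavity gives $R_a(q)\ge R_a(\theta_0)=\theta_0$. Thus $\rho(\omega)=\theta_0$.

If $\delta<\delta_0$, take $q=\delta(2-1/e)\in[\delta,\theta_0)$. Then $\rho(\omega)\le R_{1-1/e}(q)<\theta_0$, since $R_{1-1/e}$ has its unique maximum at $\theta_0$.

Finally, let $\delta=1/3$. The inequality $R_{3q-1}(q)>2/3$ is equivalent to
\[
\phi(q):=3q^2-3q-q\ln q+\tfrac23(1-1/e)>0 .
\]
For $q\ge1/3$ we have $\phi''(q)=6-1/q\ge3$. Also $\phi(0.6)>0.007$ and $|\phi'(0.6)|<0.12$. Hence $\phi(q)\ge0.007-0.12^2/6>0$ for all $q\ge1/3$.
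\end{proof}

\section{Proofs from Section~\ref{sec:hard}}\label{app:hard}
We use the hardness of Label Cover, which follows from the PCP theorem and parallel repetition~\cite{ALMSS,Raz}. An instance is a bipartite graph with edge set $E$ and a nonempty relation $\Phi_{uv}\subseteq\Sigma\times\Sigma$ on each edge $uv$. A labeling of the vertices satisfies an edge if the labels of its endpoints form a pair in its relation. \emph{For every $\sigma>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a $\sigma$ fraction.}

\begin{proof}[Proof of Lemma~\ref{lem:sets}]
Take $\sigma=\eta^7/8$. Replacing each label by $j$ interchangeable copies preserves both cases, so we may assume that $k=\eta|\Sigma|$ is an integer.

Create an item for each edge $uv$ and each pair $(b,b')\in\Phi_{uv}$. We say that this item \emph{uses} $(u,b)$ and $(v,b')$. Add one dummy item that uses nothing. The family $\cL$ has one set per edge, consisting of the items of that edge.

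A \emph{probe} is specified by an edge, one of its endpoints $v$, and a label $b$. It \emph{catches} every item, of any edge, that uses $(v,b)$. The family $\cH$ has one set for each ordered $k$-tuple of probes, consisting of the dummy and all items caught by some probe of the tuple. There are $(2|E||\Sigma|)^k$ tuples, which is polynomial because $k$ is constant.

Suppose that some labeling satisfies all edges. Let $A$ contain, for each edge, the item given by this labeling. Then $\hit_\cL(A)=1$. A random probe catches an item of $A$ with probability $1/|\Sigma|$, so $\hit_\cH(A)\le k/|\Sigma|=\eta$.

Now suppose that every labeling satisfies at most a $\sigma$ fraction of the edges, and fix any $A$. Let $\Lambda_v$ be the set of labels $b$ such that some item of $A$ uses $(v,b)$. Let $K$ be the mean of $|\Lambda_v|$ for a random endpoint $v$ of a random edge. A random probe catches an item of $A$ with probability $K/|\Sigma|$, so
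\[
\hit_\cH(A)\ge1-(1-K/|\Sigma|)^k\ge1-e^{-\eta K}.
\]
If $K\ge\eta^{-2}$, this is at least $1-e^{-1/\eta}\ge1-\eta$, and the No condition holds for $A$.

If $K<\eta^{-2}$, we show that $\hit_\cL(A)\le\eta$, which also suffices. Suppose otherwise. By Markov's inequality, at most an $\eta/2$ fraction of the edges have $|\Lambda_u|+|\Lambda_v|>4\eta^{-3}$. So more than an $\eta/2$ fraction of the edges have an item in $A$ and satisfy $|\Lambda_u||\Lambda_v|\le4\eta^{-6}$. Label each vertex $v$ independently and uniformly from $\Lambda_v$, or arbitrarily if $\Lambda_v$ is empty. Each of these edges is satisfied with probability at least $\eta^6/4$. The expected fraction of satisfied edges therefore exceeds $\eta^7/8=\sigma$, a contradiction.
\end{proof}

\section{A Property of $\gamma$-Concave Curves}
\begin{lemma}\label{lem:shift}
Let $\gamma\in[-1,1]$ and $r\in[0,1)$. If a non-increasing curve $\lambda$ with values in $[0,1]$ is $\gamma$-concave, then so is $f=\max\{\lambda-r,0\}/(1-r)$. In particular, $f$ is log-concave whenever $\lambda$ is.
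\end{lemma}
\begin{proof}
On the interval where $f>0$ we have $h\circ f=\psi\circ(h\circ\lambda)$, where
\[
\psi(v)=h\Bigl(\frac{q-r}{1-r}\Bigr),\qquad q=h^{-1}(v)>r .
\]
Since $h'(q)=-q^{\gamma-1}$, we get $\psi'(v)=(1-r)^{-\gamma}(1-r/q)^{\gamma-1}>0$. As $v$ increases, $q$ decreases, and so $1-r/q$ does not increase. Because $\gamma\le1$, the derivative $\psi'$ is non-decreasing. Thus $\psi$ is increasing and convex, and its composition with the convex function $h\circ\lambda$ is convex.
\end{proof}

\end{document}
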